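# A Short Proof of the Intrinsic Bound for Cubical Covers in Mapper

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm usually covers a set $Y\subseteq\mathbb R^k$ by a grid of overlapping hypercubes, with $n$ intervals per axis and overlap $p$. Simi (2025) proved that this cover has a subcover with at most $(2n(2-p)/p)^{\dim(Y)}$ elements, where $\dim(Y)$ is the doubling dimension. We prove this theorem in a few lines from the definitions, for all $n$ and $p$ and with a smaller constant. The proof rests on one observation: half the overlap length is a Lebesgue number of the cover. The same observation bounds the output of the proximity-net algorithm independently of $k$.

## 1 Introduction

Mapper (Singh et al., 2007) is a method of Topological Data Analysis that summarizes a dataset by a graph. It maps the data to $\mathbb R^k$ through a *lens*, covers the image $Y$ by open sets, and clusters the preimage of each set. The usual choice, the *standard cubical cover*, can have $n^k$ elements. When $k$ is large, this raises two questions:

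1. How many of these elements are needed to cover $Y$?
2. How many does a greedy algorithm select?

For covers by balls, such as those of *Ball Mapper* (Dłotko, 2019), both questions are answered by the standard covering and packing bounds for doubling spaces (Gupta et al., 2003; Krauthgamer and Lee, 2004). For cubical covers, the main estimate of Simi (2025, Theorem 2) answers the first with the bound $(2n(2-p)/p)^{\dim(Y)}$. Its proof, the only earlier one we know, represents each hypercube as a ball about a grid point. Since grid points need not lie in $Y$, it moves the centers into $Y$ and back through a rounding map, tracking the error at two grid resolutions along a chain of three inclusions.

In this work, we regard each hypercube as a grid cell with a margin around it. The centers then play no role, and a single inclusion replaces the ball representation, the rounding map, the second resolution and the error estimates. The only step shared with the earlier proof is the repeated use of the definition of doubling dimension. The viewpoint itself is familiar: Mapper covers are described as thickened partitions by Deb et al. (2019) and by Carrière and Michel (2019), and their Lebesgue numbers are used by Dey et al. (2017) to study homology. Our contribution is to apply it to the cardinality bound (Theorem 1) and to the second question (Theorem 2).

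## 2 Preliminaries

We first fix the two notions that appear in the statement. Balls are open and are taken within the space under consideration, so that $B(y,r)=\{z\in Y\mid d(y,z)<r\}$ for $y\in Y$.

**Definition 1.** *The doubling constant of a metric space $(Y,d)$ is the smallest $\lambda$ such that, for all $r>0$, each ball of radius $r$ is covered by at most $\lambda$ balls of radius $r/2$. The doubling dimension is $\dim(Y)=\log_2\lambda$.*

### 2.1 Standard Cubical Cover

Let $n\geq1$ be an integer and let $p\in(0,1)$. Let $Y\subseteq\mathbb R^k$ be compact, with $i$-th coordinate having minimum $m_i$ and maximum $M_i>m_i$.

The cover commutes with the rescaling $y_i\mapsto(y_i-m_i)/(M_i-m_i)$, so we take $m_i=0$ and $M_i=1$ throughout. Balls, $\lambda$ and $\dim(Y)$ refer to the distance $d_\infty(y,z)=\max_i|y_i-z_i|$ in these coordinates. This is the metric $\sigma_Y^*d_\infty$ in which Simi's proof measures the dimension.

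The intervals on each axis have length $w=\frac1{n(1-p)}$, and consecutive ones overlap in length $pw$. Each is therefore an interval of length $w-pw=1/n$, extended at both ends by

$$\eta=\frac{pw}{2}=\frac{p}{2n(1-p)}.$$

**Definition 2.** *The standard cubical cover $\mathcal{CC}_Y^{n,p}$ consists of the nonempty sets among the hypercubes*

$$Q_j=Y\cap\prod_{i=1}^k\left(\frac{j_i}{n}-\eta,\ \frac{j_i+1}{n}+\eta\right),\qquad j\in\{0,\dots,n-1\}^k.$$

## 3 Cubical Cover in Higher Dimensions

This section contains the proof and its consequences. We write

$$K=\max\left\{1,\frac2\eta\right\}=\max\left\{1,\ 2n\cdot\frac{2-2p}{p}\right\},$$

and note that $K<2n\cdot\frac{2-p}{p}$ because $0<p<1$.

### 3.1 Estimating Cardinality

**Theorem 1.** *The cover $\mathcal{CC}_Y^{n,p}$ has a subcover $\mathcal C$ with*

$$|\mathcal C|\ \leq\ K^{\dim(Y)}\ \leq\ \left(2n\cdot\frac{2-p}{p}\right)^{\dim(Y)}.$$

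*Proof.* Every $y\in Y$ lies in some cell $\prod_i\left[\frac{j_i}{n},\frac{j_i+1}{n}\right]$. The box defining $Q_j$ extends this cell by $\eta$ on every side, so

$$B(y,\eta)\subseteq Q_j.\tag{1}$$

Let $s\geq0$ be the integer with $K/2<2^s\leq K$. Then $2^s\eta>1$, so $Y\subseteq[0,1]^k$ is itself a ball of radius $2^s\eta$. Halving the radius $s$ times covers $Y$ by at most $\lambda^s=(2^s)^{\dim(Y)}\leq K^{\dim(Y)}$ balls of radius $\eta$. By (1), each of them lies in a hypercube, and these hypercubes form $\mathcal C$. □

**Remark 1.** *Simi's definition of $\lambda$ speaks of halving diameters, while the proof there halves radii, as we do. Theorem 1 also holds if one halves the diameters of the balls as sets. After $s$ steps each piece then has diameter at most $2^{-s}<\eta$, so it lies in the ball of radius $\eta$ about any of its points.*

**Remark 2.** *The representation of hypercubes as balls (Simi, 2025, Theorem 1) was not used, but it can also be read off Definition 2. The $i$-th interval of $Q_j$ has midpoint $(j_i+\frac12)/n$ and half-length $\frac1{2n}+\eta=\frac1{2n-2np}$. Hence $Q_j$ is the intersection of $Y$ with the $d_\infty$-ball of $\mathbb R^k$ having that center and radius.*

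Counting neighbors as in Simi (2025, Corollary 1) now bounds the whole cover. We include the hypothesis $p\leq1/2$, which appears in the algorithms of that paper but not in its corollary. Example 2 shows that it cannot be dropped.

**Corollary 1.** *If $p\leq 1/2$, then $|\mathcal{CC}_Y^{n,p}|\leq3^kK^{\dim(Y)}$.*

*Proof.* Here $2\eta\leq1/n$, so $Q_j$ can meet $Q_{j'}$ only if $|j_i-j'_i|\leq1$ for all $i$. Each member of $\mathcal C$ thus meets at most $3^k$ hypercubes, and every nonempty hypercube meets a member of $\mathcal C$. □

### 3.2 Construction via Proximity-Net

The *proximity-net* algorithm (Simi, 2025, Algorithm 9) builds a subcover greedily. While uncovered points remain, it picks one, say $y$, and adds the hypercube $Q_j$ of the cell containing $y$, given by $j_i=\min\{\lfloor ny_i\rfloor,n-1\}$. That paper bounds the number of steps by the size of the whole cover, which costs the factor $3^k$. Inclusion (1) replaces this factor by $2^{\dim(Y)}$, through the usual packing argument for nets (Krauthgamer and Lee, 2004).

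**Theorem 2.** *For every $p\in(0,1)$ and every choice of the points, proximity-net selects at most $(2K)^{\dim(Y)}$ hypercubes.*

*Proof.* By (1), picking $y$ covers $B(y,\eta)$. The picked points are therefore at mutual distance at least $\eta$, and a ball of radius $\eta/2$ contains at most one of them. One more halving in the proof of Theorem 1 covers $Y$ by at most $\lambda^{s+1}\leq(2K)^{\dim(Y)}$ such balls. □

### 3.3 Examples

We close with two examples, on which none of the proofs depend. The first shows that the short argument loses little: Theorem 1 becomes false if $K$ is replaced by $K/4$.

**Example 1.** Let $n\geq2$ and $p\leq1/2$, so that $\eta\le\frac1{2n}$ and $K=2/\eta$. Fix an integer $\lambda\geq3$, and let $t$ be the integer with $K/4<2^t\leq K/2$.

On the set of words $W=\{1,\dots,\lambda\}^t$, put $d(u,v)=2^{-\ell}$ for $u\neq v$, where $\ell$ is the length of their longest common prefix. Distinct words are at distance at least $2^{1-t}\geq2\eta$. A ball consists of the words with a given prefix. Halving its radius lengthens the prefix by at most one letter, and by exactly one when the radius goes from $2$ to $1$. The doubling constant is therefore $\lambda$.

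For each $u\in W$ define $f_u\colon W\to[0,1]$ as follows:

- $f_u(u)=\frac1n-\eta$;
- $f_u(v)=\frac1n+\eta$ for the other words $v$ with the same first letter as $u$;
- on the remaining words, $f_u$ is $0$ or $1$ according to the first letter alone, and both values occur.

The functions $f_u$ and $d(u,\cdot)$ are $1$-Lipschitz, with minimum $0$ and maximum $1$. Use all of them as coordinates. As in Fréchet's embedding, the coordinates $d(u,\cdot)$ make the resulting map an isometry onto a set $Y\subseteq[0,1]^{2|W|}$.

No interval of the cover contains both $\frac1n-\eta$ and $\frac1n+\eta$, and hence none contains both $0$ and $1$. So distinct words $u,v$ never share a hypercube: the coordinate $f_u$ separates them if their first letters agree, and $d(u,\cdot)$ does otherwise. Every subcover thus has $\lambda^t>(K/4)^{\dim(Y)}$ elements.

**Example 2.** Let $Y$ be the union of the $k$ unit segments from the origin along the positive coordinate axes. A ball of radius $r$ meets each segment within a length of at most $2r$, which three balls of radius $r/2$ cover. Hence $\lambda\leq3k$.

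Take $n=10$ and $p=0.9$, so that $\eta=0.45$. The first five intervals on each axis contain $0$ and have distinct right endpoints below $1$. They give $5^k$ distinct elements of $\mathcal{CC}_Y^{n,p}$. On the other hand $2n(2-p)/p<2^5$, so for large $k$

$$3^k\left(2n\cdot\frac{2-p}{p}\right)^{\dim(Y)}\leq3^k(3k)^5<5^k.$$
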